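\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\optm}{\mathrm{OPT}_{\max}}
\newcommand{\opta}{\mathrm{OPT}_{\mathrm{avg}}}

\title{Economies of Scale in Indirect Coflow Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In indirect coflow scheduling with integral matchings, a demand matrix is served
by a sequence of matchings, and data may be relayed on its way. We ask whether
$k$ copies of a job, running on disjoint sets of nodes, can finish sooner than one
copy running alone. They can, even though the copies add no capacity per unit of
demand. Some jobs on $n$ nodes speed up by a factor $\Theta(k)$ for every
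$k\le\log n/\log\log n$.

The cause is symmetry. We give closed formulas for the makespan and the average
completion time, and prove that for every $n\times n$ demand matrix they are
correct up to constant factors and an additive $O(\omega/n)$. Here $\omega$ is
the number of orbits of nonzero entries under the symmetries of the matrix. This
determines both optima, up to constant factors, for sufficiently many copies of
any matrix, and for a single copy of any vertex-transitive matrix. We also find
the worst case, up to constant factors, in terms of the number of nodes, the load,
the degree and the number of copies. For copies and for circulant matrices, our
schedules are computable in time polynomial in the input size and the load. For
general symmetry groups we prove that they exist, using the classification of
finite simple groups.
\end{abstract}

\section{Introduction}

A reconfigurable network connects its nodes by a new matching in every round.
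When many of the requested transfers are small, it pays to combine them and relay
them through other nodes. Our goal is to understand how much can be gained in
this way when the traffic repeats itself.

\subsection{Background and Motivation}

Lindermayr, Pruhs, Richa and Wilson~\cite{LPRW} study coflow scheduling for an
$n\times n$ matrix $D$ of possibly small demands. We work in their model of
\emph{indirect integral routing}. In each round a node may send one unit of data
to one node and receive one unit from one node, and data may be split, stored and
forwarded. With logarithms to base $2$, put
\[
  \psi(x)=\frac{x+4}{\log(x+4)} .
\]
They show that $O(B+\psi(B)\log n)$ rounds suffice if all row and column sums are
at most $B$. This is tight for the uniform matrix, for both makespan and average
completion time.

Data-parallel traffic is often far from uniform but highly repetitive. Many
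replicas of a job run side by side, or all nodes exchange data with partners at
the same offsets. Let $D^{(k)}$ be the block-diagonal matrix formed by $k$ copies
of $D$. We ask:
\begin{quote}
\emph{Can $D^{(k)}$ be scheduled faster than $D$? If so, by how much, and what is
the optimum when $k$ is large?}
\end{quote}
One might expect no gain. The copies have no data in common, and each new node
brings as much work as an old one. With direct routing there is indeed no gain.

Consider, however, a job in which every node $u$ sends $1/\Delta$ units to each
of $\Delta$ distinct nodes $\pi_1(u),\dots,\pi_\Delta(u)$. Here the $\pi_b$ are
permutations and $\Delta$ is a power of two. We will see that some such jobs need
$\Omega(\min\{\Delta,\log n\})$ rounds. Now take $\Delta$ copies, write $(u,a)$
for node $u$ of copy $a$, and use the routes
\begin{equation}\label{eq:example}
 (u,a)\ \leadsto\ (u,b)\ \to\ (\pi_b(u),b)\ \leadsto\ (\pi_b(u),a).
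\end{equation}
The first and last steps are uniform exchanges among the $\Delta$ copies of one
node. Each takes $\log\Delta$ rounds on a hypercube. The middle step is a single
matching, in which copy $b$ carries out $\pi_b$ on behalf of all copies. So
everything is delivered in $2\log\Delta+1$ rounds, whatever the permutations and
however large $n$ is.

We show that this effect extends to arbitrary demand sizes and arbitrary
symmetries, and we find its limit. Table~\ref{tab} illustrates the results in the
setting of the example.

\begin{table}[h]
\centering
\caption{Optimal makespan and average completion time when every row and column
has $\Delta\ge2$ nonzero entries, all equal to $1/\Delta$. Direct routing and the
algorithm of~\cite{LPRW} give $O(\min\{\Delta,\log n\})$ in each case.}\label{tab}
\begin{tabular}{lll}
\toprule
instance & optimum & \\ \midrule
worst job, one copy & $\Theta(\min\{\Delta,\log n\})$ & Theorem~\ref{thm:worst}\\
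worst job, $k$ copies & $\Theta(\min\{\log\Delta+\Delta/k,\ \log n\})$ & Theorem~\ref{thm:worst}\\
every job, $k\ge\Delta$ copies & $\Theta(\log\Delta)$ & Corollary~\ref{cor:copies}\\
every vertex-transitive job, one copy & $\Theta(\log\Delta)$ & Corollary~\ref{cor:transitive}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of Our Results}

Let $D^S_i$ and $D^R_j$ be the row and column sums of $D$, and let the
\emph{load} $B$ be the largest of them. For a nonzero entry $D_{ij}$, count the
entries of size at least $D_{ij}$ in row $i$, and likewise in column $j$. The
larger count is the \emph{rank} $r_{ij}$ of the entry, and
$c_{ij}=\lfloor\log\log(r_{ij}+1)\rfloor$ is its \emph{level}. Let $L$ be the
largest level. For $0\le c\le L$, let $V_c$ be the total demand of level at least
$c$, and let $\tau_c=2^c\,\psi(V_c/n)$. Define
\[
 \Phi(D)=B+\sum_{c=0}^L\tau_c,
 \qquad
 \Psi(D)=\frac1{V_0}\Big(\sum_i (D^S_i)^2+\sum_j (D^R_j)^2+\sum_{c=0}^L V_c\tau_c\Big).
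\]
One should think of $2^c$ as the number of bits needed to name a partner of level
$c$, and of $\tau_c$ as the time needed to resolve that many bits at average load
$V_c/n$.

A \emph{symmetry} of $D$ is a pair of permutations $(\sigma,\pi)$ with
$D_{\sigma(i)\pi(j)}=D_{ij}$ for all $i,j$. Let $\omega(D)$ be the number of
orbits of the group of symmetries on the positions of the nonzero entries. We
write $\optm$ and $\opta$ for the optimal makespan and average completion time
under indirect integral routing. All implied constants in this paper are absolute.

\begin{theorem}\label{thm:main}
For every $n\times n$ demand matrix $D$,
\begin{align*}
 \Omega(\Phi(D))&\le\optm(D)\le O\big(\Phi(D)+\omega(D)/n\big),\\
 \Omega(\Psi(D))&\le\opta(D)\le O\big(\Psi(D)+\omega(D)/n\big).
\end{align*}
Given one symmetry with $\gamma$ cycles on the nonzero entries, schedules that
meet the upper bounds with $\gamma$ in place of $\omega(D)$ can be computed in
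time polynomial in the input size and $B$.
\end{theorem}

Taking copies changes neither $\Phi$ nor $\Psi$. Rotating the copies is a
symmetry of $D^{(k)}$ with one cycle for each nonzero entry of $D$. This answers
our question for large $k$.

\begin{corollary}\label{cor:copies}
If $D$ has $m$ nonzero entries and $k\ge m/n$, then
$\optm(D^{(k)})=\Theta(\Phi(D))$ and $\opta(D^{(k)})=\Theta(\Psi(D))$.
\end{corollary}

If the symmetries act transitively on the rows, then every orbit meets the first
row, so $\omega(D)\le n$. Such a job needs no copies.

\begin{corollary}\label{cor:transitive}
If the symmetries of $D$ act transitively on its rows, then
$\optm(D)=\Theta(\Phi(D))$ and $\opta(D)=\Theta(\Psi(D))$. In particular, for
equal demands $B/\Delta$ on the arcs of a vertex-transitive digraph of out-degree
$\Delta$, both optima are $\Theta(B+\psi(B)\log(\Delta+1))$.
\end{corollary}

The tight bound of~\cite{LPRW} is the case of the complete digraph. That paper
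asks for constant-factor approximations, and Theorem~\ref{thm:main} supplies them
for the instances of Corollary~\ref{cor:copies} and for circulant matrices. These
include all matrices with $O(n)$ nonzero entries, by taking the identity as the
symmetry.

The good schedules may have to break the symmetry that they exploit. A circulant
matrix with $\Delta\ge2$ offsets and $B\le1$ takes $O(\log\Delta)$ rounds. But $T$
rounds that are themselves cyclic shifts serve only offsets among the $2^T$ subset
sums of the shifts. They can therefore serve at most $n^T2^{T\Delta}$ of the
$\binom{n-1}{\Delta}$ offset sets. For fixed $\Delta$ and large $n$, almost all
offset sets need $\Delta$ such rounds.

Our second theorem gives the worst case for every number of copies.

\begin{theorem}\label{thm:worst}
Let $1\le\Delta<n$ and $k\ge1$ be integers, and let $B>0$ be rational. Consider
the $n\times n$ demand matrices $D$ with load at most $B$ and at most $\Delta$
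nonzero entries in each row and column. The worst-case values of $\optm(D^{(k)})$
and of $\opta(D^{(k)})$ are both
\[
 \Theta\Big(B+\min\Big\{\psi(B)\log n,\ \ \psi(B)\log(\Delta+1)+\frac{\Delta}{k}\Big\}\Big).
\]
\end{theorem}

For $B=1$ and $\Delta=\lfloor\log n\rfloor$ we obtain a job that takes
$\Theta(\log n)$ rounds alone, while $k$ copies take $O(\log\log n+(\log n)/k)$
rounds. No speedup can exceed $k$, because $n$ nodes can simulate $nk$ nodes with
slowdown $k$. The speedup of this job is thus $\Theta(k)$ for all
$k\le\log n/\log\log n$.

The main step in the proof of Theorem~\ref{thm:main} is to find a substitute for
``the copies of $u$'' in~\eqref{eq:example}. We need small clusters of nodes such
that few pairs of clusters account for all demands. Orbits of a subgroup are
natural candidates, but the orbits of every subgroup may be too small or too
large. We show that if the group order has no large prime factor, then a single
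chain of subgroups gives a constant fraction of the points in large orbits an
orbit of the right size. A large prime factor instead yields long cycles, which
we cut into intervals. The same clusters give a result on static networks.

\begin{corollary}\label{cor:static}
For every vertex-transitive graph $G$ of degree $\Delta\ge2$ there is a graph of
maximum degree $O(1)$ on the same vertex set, in which any two neighbors in $G$
are at distance $O(\log\Delta)$.
\end{corollary}

\subsection{Related Work}

Coflows were introduced by Chowdhury and Stoica~\cite{CS}. The work closest to
ours is~\cite{LPRW}. Its worst-case algorithm combines Valiant load
balancing~\cite{VB} with the schedules of Amir et al.~\cite{Amir}, and we run it
inside each cluster. Our lower bounds use the same ingredients
as~\cite{Amir,LPRW}: a count of the paths with few hops, the total capacity, and
the sender and receiver bounds. What we add there is their combination across all
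scales of an arbitrary matrix. Bentert, Avin and Schmid~\cite{BAS} compare
demand-aware and oblivious networks for a different objective, worst-case
throughput. We know of no earlier work on copies or symmetry groups in this model.

For static networks of bounded degree, Avin, Mondal and Schmid~\cite{AMS} prove a
lower bound on the expected path length in terms of conditional entropy, to which
our formulas are related. They match it for sparse demands, and for regular
uniform demands that have a sparse spanner of constant stretch.
Corollary~\ref{cor:static} matches it for uniform demands on every
vertex-transitive graph. Figiel, Korhonen, Olver and Schmid~\cite{FKOS} match it
in general by adding Steiner nodes. Both papers also place auxiliary trees on
existing nodes, as we do with virtual nodes. The counting argument in
Section~\ref{sec:worst} is of the kind used in~\cite{FKOS} against universal host
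graphs.

Savings from solving many instances at once are known in circuit complexity as
mass production, after Uhlig~\cite{Uhlig}. The route~\eqref{eq:example} is a
scheduling form of the wreath product construction with which Neumann and
Neumann~\cite{NN} embed groups in two-generator groups. Saving edges by a detour
in a commuting direction also appears in the theory of cost~\cite{Gab,AGN}. From
finite group theory we use the classification of finite simple groups, and a
theorem of Garonzi, Levy, Mar\'oti and Simion~\cite{GLMS} that sharpens one of
Liebeck and Pyber~\cite{LP}. Neither is needed for copies or circulant matrices.

\section{Notation and Formal Definitions}

A \emph{demand matrix} is a nonzero $n\times n$ matrix of nonnegative rationals
with zero diagonal. In each round $t=1,2,\dots$, a \emph{schedule} chooses a set
of arcs with at most one arc leaving and at most one arc entering each node. A
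\emph{path} $P$ follows chosen arcs in strictly increasing rounds. We write $h(P)$
for its number of arcs, or \emph{hops}, and $C(P)$ for the round of its last hop.
The schedule puts a flow $f(P)\ge0$ on each path. The paths from $i$ to $j$ must
carry $D_{ij}$ in total, and an arc may carry at most one unit in a round. The
\emph{makespan} is the largest $C(P)$ with $f(P)>0$, and the \emph{average
completion time} is $\sum_Pf(P)C(P)/V_0$. This is the indirect integral routing
of~\cite{LPRW}.

A \emph{packet} is a collection of data of total size at most one. By K\H{o}nig's
edge coloring theorem, packets can be delivered directly in $a$ rounds if each
node sends at most $a$ and receives at most $a$ of them. In particular, we may let
each node host $a$ \emph{virtual nodes}, at a slowdown of $a$.

A path is determined by either of its endpoints together with the set of rounds
in which it hops. So at most $2^t$ nodes, including $i$, are reachable from a node
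$i$ by round $t$. For all real $t,h\ge0$ and $0<x\le1$, the number reachable by
round $t$ with at most $h$ hops is at most
\begin{equation}\label{eq:paths}
 \sum_{a\le h}\binom{\lfloor t\rfloor}{a}\le x^{-h}(1+x)^t\le x^{-h}e^{xt}.
\end{equation}
The same bounds hold for the nodes that can reach $i$. Since a round has at most
$n$ arcs,
\begin{equation}\label{eq:volume}
 \sum_{P:\,C(P)\le t}f(P)h(P)\le nt .
\end{equation}

The function $\psi$ is increasing on $[0,\infty)$, and $\psi(0)=2$. Finally,
\begin{equation}\label{eq:degree}
 \text{each row and column has fewer than $2^{2^{c+1}}$ nonzero entries of level at most $c$,}
\end{equation}
because the rank of the smallest such entry is at least their number.

\section{Symmetries, Clusters, and Upper Bounds}\label{sec:upper}

This section proves the upper bounds in Theorem~\ref{thm:main}. We first describe
the schedule, assuming that suitable clusters are available, and then construct
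the clusters.

Let $H$ be a bipartite graph with at most $n$ senders, at most $n$ receivers and
maximum degree at most $M$, where $M\ge2$. Isomorphisms and automorphisms always
preserve the two sides. A \emph{cluster} is a nonempty set of vertices from one
side. A \emph{link} is a pair $(X,Y)$ of a sender cluster and a receiver cluster,
and it \emph{covers} the edges between $X$ and $Y$.

\begin{lemma}\label{lem:cover}
Suppose that a group of automorphisms of $H$ has $\omega$ orbits on the edges.
Then there is a list of clusters, and a set of $O(n+\omega)$ links between them
that covers all edges, such that
\begin{enumerate}
\item every cluster has at most $M^{O(1)}$ vertices,
\item every vertex lies in $O(\log M)$ clusters, and
\item the sizes of the clusters sum to $O(n)$.
\end{enumerate}
For a cyclic group with a given generator, they can be found in polynomial time.
\end{lemma}

\subsection{The Schedule}

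Inside a cluster we use the worst-case bound of~\cite{LPRW}. We include a short
proof that applies to every number of nodes.

\begin{lemma}[\cite{LPRW}]\label{lem:shuffle}
On $p$ nodes, any demands with load at most $q$, where $q\ge2$, can be routed in
$O(q+q\log p/\log q)$ rounds.
\end{lemma}

\begin{proof}
Use $2^a$ virtual nodes with $p\le2^a<2p$. Split each demand equally over all
$2^a$ intermediate nodes. This leaves two phases, in each of which every ordered
pair has demand at most $q/2^a$. In each phase, correct the address bits in
$\lceil a/\lfloor\log q\rfloor\rceil$ blocks of at most $\log q$ bits. For a block
of $s$ bits, a node sends at most $q/2^s$ units to each node that differs from it
only in this block. This takes at most $2^s\lceil q/2^s\rceil\le2q$ rounds.
\end{proof}

Fix a group of symmetries of $D$ with $\omega$ orbits on the nonzero entries. Row
sums, column sums and levels are constant on each orbit.

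\begin{lemma}\label{lem:route}
Let $E$ be a union of orbits of level at most $c^*\le L$, and suppose that the
restriction of $D$ to $E$ has load at most $\beta$. Then $E$ can be routed in
$O(\beta+\sum_{c\le c^*}\tau_c+\omega/n)$ rounds.
\end{lemma}

\begin{proof}
Send the entries larger than one directly, in at most $2\beta$ rounds. The
remaining entries of level $c$ form a bipartite graph $H_c$ with $\omega_c$ edge
orbits, where $\sum_c\omega_c\le\omega$. By~\eqref{eq:degree} its maximum degree
is at most $M_c=2^{2^{c+1}}$. Let $W_c$ be its total demand, and put
\[
 q_c=4+W_c/n,\qquad z_c=1+\omega_c/n .
\]
We have $q_c\le4+M_c$, and so $\log q_c=O(2^c)$. As $W_c\le V_c$, it follows that
\begin{equation}\label{eq:qc}
 2^c+q_c+2^cq_c/\log q_c=O(\tau_c).
\end{equation}

Apply Lemma~\ref{lem:cover} to $H_c$. Assign each edge to one link that covers it,
and discard the unused links. The \emph{data of a cluster} $X$ is the data of the
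edges assigned to its links. Let $w(X)$ be its amount, and let $\lambda(X)$ be the
number of links at $X$. Give $X$ its own set of
\[
 p_X=\big\lceil w(X)/q_c+|X|+\lambda(X)/z_c\big\rceil
\]
virtual nodes. Since $\sum_Xw(X)=2W_c$ and $\sum_X\lambda(X)=O(n+\omega_c)$, we
have $\sum_Xp_X=O(n)$. Each real node thus needs to host only $O(1)$ virtual nodes
of level $c$. Also $w(X),\lambda(X)\le M_c|X|$, so $\log p_X=O(2^c)$.

We pack the data of $X$ in two ways. First group it by the member of $X$ at which
it starts or ends, and cut each group of amount $w$ into $\lceil w\rceil$
\emph{member packets}. Then group it by link and cut it in the same way into
\emph{link packets}, using the same packets at both ends of a link. There are at
most $w(X)+|X|$ member packets and at most $w(X)+\lambda(X)$ link packets.

For each kind, sort the packets by decreasing size and deal them cyclically to the
virtual nodes of $X$. A virtual node gets $O(q_c)$ member packets and
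$O(q_c+z_c)$ link packets. Its packets of either kind have total size at most
$1+w(X)/p_X\le1+q_c$. Indeed, each of them except the first is no larger than the
average of the $p_X$ packets dealt just before it.

The data now moves in five steps.
\begin{enumerate}
\item The senders transmit the member packets to their virtual nodes.
\item Each sender cluster regroups its data from member packets into link packets.
\item Each link packet is sent to its virtual node in the receiver cluster.
\item Each receiver cluster regroups its data into member packets.
\item The member packets are transmitted to the receivers.
\end{enumerate}
In steps 2 and 4 all clusters of level $c$ apply Lemma~\ref{lem:shuffle} in
parallel, which takes $O(\tau_c)$ rounds by~\eqref{eq:qc}. Step 3 takes
$O(q_c+z_c)$ rounds. We run steps 2--4 for one level after another, in
$O(\sum_{c\le c^*}\tau_c+\omega/n)$ rounds in all.

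Step 1 is run for all levels together, at the start. A sender lies in $O(2^c)$
clusters of level $c$, so it has at most $\beta+O(\sum_{c\le c^*}2^c)$ packets. A
real node receives $O(\sum_{c\le c^*}q_c)$ packets. By~\eqref{eq:qc} the step
takes $O(\beta+\sum_{c\le c^*}\tau_c)$ rounds. Step 5 is run in the same way at
the end.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For the makespan, apply Lemma~\ref{lem:route} to all nonzero entries. For the
average completion time we group by geometric deadlines, a standard device (see,
e.g.,~\cite{HSSW}). Put
\[
 d_{ij}=D^S_i+D^R_j+\sum_{c\le c_{ij}}\tau_c+\omega/n ,
\]
and let $E_t$ consist of the nonzero entries with $2^{t-1}<d_{ij}\le2^t$. The set
$E_t$ is a union of orbits and has load at most $2^t$. Lemma~\ref{lem:route}, with
$c^*$ the largest level in $E_t$, routes it in $O(2^t)$ rounds. If we route
$E_1,E_2,\dots$ in this order, then entry $(i,j)$ completes by time $O(d_{ij})$.
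The bound follows from $\sum_{i,j}D_{ij}d_{ij}=V_0(\Psi(D)+\omega/n)$.

For a cyclic group with a given generator, every step takes time polynomial in
the input size and $B$. It suffices to compute each $\tau_c$ within a factor of
two.
\end{proof}

\subsection{Finding the Clusters}

We now prove Lemma~\ref{lem:cover}. The next lemma settles the cyclic case.

\begin{lemma}\label{lem:cyclic}
Given an automorphism of $H$ with $\gamma$ cycles on the edges, one can find in
polynomial time a partition of the vertices into clusters of size at most $M$,
and at most $9(n+\gamma)$ links that cover all edges.
\end{lemma}

\begin{proof}
Cut each vertex cycle into runs of $M$ consecutive vertices and at most one
shorter run. These runs are the clusters. Cut the edge cycles in the same way. As
there are at most $nM$ edges, this gives at most $n+\gamma$ runs of edges. The
senders of a run of edges are at most $M$ consecutive vertices of one vertex
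cycle, so they meet at most three clusters. The same holds for the receivers.
Hence nine links cover the run.
\end{proof}

Next we treat groups whose order has only small prime factors. Let $M_0$ be the
largest order of a sporadic simple group, counting the Tits group as sporadic. We
use the following theorem~\cite{GLMS}: \emph{a finite simple group of Lie type in
characteristic $p$ is a setwise product of four Sylow $p$-subgroups.}

\begin{lemma}\label{lem:chain}
Let $M\ge M_0$. Let $\Gamma$ be a finite permutation group whose order has no
prime factor larger than $M$. Then $\Gamma$ has a chain $\mathcal K$ of subgroups,
including $1$ and $\Gamma$, with the following property. In every $\Gamma$-orbit
of size at least $M^2$, at least one eighth of the points $u$ satisfy
\begin{equation}\label{eq:window}
 M^2\le|Ku|\le2M^8\quad\text{for some }K\in\mathcal K .
\end{equation}
\end{lemma}

\begin{proof}
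Take a composition series
$1=\Gamma_0\lhd\Gamma_1\lhd\dots\lhd\Gamma_r=\Gamma$. We claim that each factor
$S$ is a product of four conjugates of a subgroup $U$, where $U$ has a chain of
subgroups down to $1$ with all indices at most $2M$. By the classification of
finite simple groups there are three cases.
\begin{itemize}
\item If $S$ has prime order or is sporadic, then $|S|\le M$. Take $U=S$.
\item If $S=A_d$, then $d\le2M$ by Bertrand's postulate. Take $U=S$, with the
chain $A_d>A_{d-1}>\cdots$.
\item If $S$ is of Lie type in characteristic $p$, then $p\le M$. Take a Sylow
$p$-subgroup, which has a chain with all indices equal to $p$.
\end{itemize}
Let $U_a\le\Gamma_a$ be the preimage of $U$ for the factor
$\Gamma_a/\Gamma_{a-1}$. Let $\mathcal K$ consist of all the $\Gamma_a$ and the
preimages of these chains, which lead from $\Gamma_{a-1}$ to $U_a$.

Consider a point $u$ with $|\Gamma u|\ge M^2$. Let $a$ be least with
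$|\Gamma_au|\ge M^2$, and let $Q=\Gamma_au$. As $\Gamma_{a-1}$ is normal in
$\Gamma_a$, all its orbits in $Q$ have the same size, which is below $M^2$. So
every point of $Q$ yields the same $a$ and the same $Q$. The sets $Q$ therefore
partition $\Gamma u$, and it suffices to prove~\eqref{eq:window} for one eighth of
$Q$. If $|Q|\le2M^8$, then $K=\Gamma_a$ works for all of $Q$. So assume that
$|Q|>2M^8$.

Let $\varepsilon$ be the fraction of the points $x\in Q$ with $|U_ax|\ge M^2$.
These points satisfy~\eqref{eq:window}, because the orbit of $x$ grows by a factor
of at most $2M$ in each step from $\Gamma_{a-1}$ to $U_a$. It remains to show that
$\varepsilon\ge1/8$.

Write $\Gamma_a=J_4J_3J_2J_1$, where the $J_s$ are conjugates of $U_a$ in
$\Gamma_a$. For each $J_s$, the fraction of $Q$ in orbits of size at least $M^2$
is again $\varepsilon$. Let $R(x)$ be the set of endpoints of the sequences
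$x=x_0,x_1,\dots,x_4$ with $x_s\in J_sx_{s-1}$ and $|J_sx_{s-1}|<M^2$ for all $s$.
Then $|R(x)|\le M^8$.

Choose $x\in Q$ and $g\in\Gamma_a$ independently and uniformly. For fixed
$g=g_4g_3g_2g_1$ with $g_s\in J_s$, each point $g_{s-1}\cdots g_1x$ is uniform on
$Q$. Hence $\Pr[gx\in R(x)]\ge1-4\varepsilon$. For fixed $x$, the point $gx$ is
uniform on $Q$. Hence $\Pr[gx\in R(x)]\le M^8/|Q|<1/2$. It follows that
$\varepsilon\ge1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We may assume that $M\ge M_0$ and that $H$ has no isolated vertices.

\emph{Removing large primes.}
Let $H'$ consist of the components that have an automorphism of prime order
$p>M$, together with those whose isomorphism class contains more than $M$
components. An automorphism of prime order $p>M$ that fixes a vertex also fixes
its at most $M$ neighbors. On a connected graph it therefore fixes no vertex, and
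all its edge cycles have length $p$. A class of more than $M$ isomorphic
components can be permuted cyclically. So $H'$ has an automorphism whose edge
cycles are all longer than $M$. There are at most $n$ such cycles, and
Lemma~\ref{lem:cyclic} covers $H'$ with $O(n)$ links.

Let $\Gamma$ be the full automorphism group of the rest of $H$. It has at most
$\omega$ edge orbits. An element of prime order $p>M$ would either move a
component through $p$ isomorphic components, or act with order $p$ on some
component. Both have been excluded. By Cauchy's theorem, Lemma~\ref{lem:chain}
applies to the action of $\Gamma$ on the remaining vertices. Let $\mathcal K$ be
the resulting chain.

\emph{One partition.}
Any two sets $Ku$ with $K\in\mathcal K$ are nested or disjoint. The maximal ones
among those of size at most $2M^9$ thus form a partition $\Pi$. Call a vertex $u$
\emph{good} if $|\Gamma u|<M^2$ or if it satisfies~\eqref{eq:window}. At least one
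eighth of each $\Gamma$-orbit is good.

Let $e=uv$ be an edge with $u$ good. Take $K=\Gamma$ in the first case, and $K$
from~\eqref{eq:window} in the second. Then
\[
 \max\{|Ku|,|Kv|\}\le|Ke|\le M|Ku|\le2M^9 .
\]
So all edges of $Ke$ run between the part of $u$ and the part of $v$. In the first
case this pair of parts covers a whole $\Gamma$-orbit of edges. In the second case
it covers at least $M^2$ edges.

\emph{Random translates.}
Let $t=\lceil8\ln M\rceil$, and choose $g_1,\dots,g_t\in\Gamma$ independently and
uniformly. Let $\Pi_s=g_s\Pi$ for $s\le t$, and let $\Pi_{t+1}$ be the partition
into singletons. Let $s(u)$ be the least $s\le t$ for which $g_s^{-1}u$ is good,
or $t+1$ if there is none. Then $\Pr[s(u)>s]\le(7/8)^s$.

The clusters of \emph{stage} $s$ are the nonempty sets $\{u\in X:s(u)\ge s\}$ with
$X\in\Pi_s$. They have size at most $2M^9$. A vertex $u$ lies in $s(u)\le t+1$
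clusters, so the expected sum of the cluster sizes is at most $16n$. For each edge
$uv$ we link the two clusters of stage $\min\{s(u),s(v)\}$ that contain $u$ and
$v$.

A link of stage $s\le t$ comes from a pair of parts of $\Pi_s$ that falls under
one of the two cases above. The first case arises only in stage $1$, since
$|\Gamma u|<M^2$ implies $s(u)=1$. It gives at most $\omega$ links. The second
case gives at most $nM/M^2$ links per stage, and $tn/M=O(n)$ links in all. The
expected number of links of stage $t+1$ is at most $nM(7/8)^t\le n$. For some
outcome, this number and the cluster sizes together sum to at most $17n$. That
outcome has all the required properties.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
Let $G$ have $n$ vertices. Apply Lemma~\ref{lem:cover} to the bipartite graph of
its adjacency matrix, with $M=\Delta$ and $\omega\le\Delta<n$. Discard the links
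that cover no edge. For each vertex $u$, build a balanced binary tree with root
$u$ and one leaf for each cluster that contains $u$ as a sender or receiver. For
each cluster, build a balanced binary tree with one leaf for each member and one
for each link. Join corresponding leaves by edges.

This graph has $O(n)$ vertices and maximum degree at most three. Each tree has at
most $\Delta^{O(1)}$ leaves, so neighbors in $G$ are at distance $O(\log\Delta)$.
Now identify every new vertex with an original vertex, using each original vertex
$O(1)$ times. The degrees stay bounded and no distance increases.
\end{proof}

\section{Arbitrary Demands and Lower Bounds}\label{sec:lower}

This section proves the lower bounds in Theorem~\ref{thm:main}. Fix any schedule
for $D$. For $0\le c\le L$ put
\[
 b_c=\frac{V_c}{n},\qquad
 t_c=\frac{2^c(b_c+4)^2}{16},\qquad
 h_c=\frac{2^c}{16\log(b_c+4)} .
\]
Let $x_c$, $y_c$ and $u_c$ be the total flow on the paths with $C(P)>t_c$, with
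$h(P)>h_c$, and with $C(P)>2^c/4$, respectively. Call a level $c\ge4$
\emph{regular} if $V_c\ge V_{c-1}/8$, and \emph{irregular} otherwise.

We first show that a regular level forces much data to arrive late or to make
many hops. We then show that these costs can be added over the levels.

\begin{lemma}\label{lem:regular}
If $c$ is regular, then $x_c+y_c\ge V_c/2$ and $u_c\ge V_c/2$.
\end{lemma}

\begin{proof}
Let $\ell=2^c\ge16$. Call a path \emph{cheap} if $C(P)\le\ell/4$, or if both
$C(P)\le t_c$ and $h(P)\le h_c$. Call an entry $(i,j)$ cheap if there is a cheap
path from $i$ to $j$. By~\eqref{eq:paths} with $x=(b_c+4)^{-2}$, the number of
cheap entries in a row or column is at most
\[
 2^{\ell/4}+2^{\ell/8}e^{\ell/16}\le2\cdot2^{\ell/4}.
\]

Consider an entry $D_{ij}$ of level at least $c$ whose rank is attained in its
row. That row has at least $2^\ell-1$ entries of size at least $D_{ij}$.
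By~\eqref{eq:degree}, fewer than $2^{\ell/2}$ of them have level at most $c-2$. So
at least $2^{\ell-1}$ of them have level at least $c-1$. Hence $D_{ij}$ is at most
$2^{1-\ell}$ times the contribution of row $i$ to $V_{c-1}$. The same reasoning
applies if the rank is attained in the column.

Summing over rows and columns, the cheap entries of level at least $c$ have total
demand at most
\[
 2\cdot(2\cdot2^{\ell/4})\cdot2^{1-\ell}\,V_{c-1}\le2^{-9}V_{c-1}\le V_c/2 .
\]
So at least $V_c/2$ units use paths that are not cheap. This gives both claims.
\end{proof}

\begin{lemma}\label{lem:sums}
For every $t,h>0$ and every level $c$,
\[
 \text{\upshape(a)}\ \sum_{c':\,t_{c'}<t}\tau_{c'}=O(t),\qquad
 \text{\upshape(b)}\ \sum_{c':\,h_{c'}<h}h_{c'}\le2h,\qquad
 \text{\upshape(c)}\ \tau_c\le16\,b_ch_c+2^{c+1}.
\]
\end{lemma}

\begin{proof}
If $t_{c'}<t$, then $2^{c'}<t$ and
$\tau_{c'}\le2^{c'}(b_{c'}+4)\le4\sqrt{2^{c'}t}$. Summing this geometric series
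gives (a). As $b_c$ is nonincreasing, we have $h_{c+1}\ge2h_c$, which gives (b).
Finally $\tau_c=16(b_c+4)h_c$ and $64h_c\le2^{c+1}$, which gives (c).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\textbf{Makespan.}
Let $T$ be the makespan. Clearly $T\ge B$. Every rank is at most $2^T-1$, so
$\sum_c2^c\le2^{L+1}\le2T$. The levels $c<4$ have $\tau_c=O(B+1)=O(T)$.

The regular levels with $t_c<T$ contribute $O(T)$ to $\sum_c\tau_c$ by
Lemma~\ref{lem:sums}(a). The other regular levels have $x_c=0$, and so
$b_c\le2y_c/n$. By Lemma~\ref{lem:sums}(b) and~\eqref{eq:volume},
\[
 \sum_c y_ch_c\le2\sum_Pf(P)h(P)\le2nT .
\]
By Lemma~\ref{lem:sums}(c), these levels contribute $O(T)$ as well.

Since $\psi(b/8)/\psi(b)\to1/8$ as $b\to\infty$, we have
$\psi(b/8)\le\psi(b)/4+O(1)$. An irregular level therefore satisfies
$\tau_c\le\tau_{c-1}/2+O(2^c)$. Altogether
$\sum_c\tau_c\le\frac12\sum_c\tau_c+O(T)$, and so $\Phi(D)=O(T)$.

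\medskip\noindent\textbf{Average completion time.}
Let $Z=\sum_Pf(P)C(P)$. We must show that $V_0\Psi(D)=O(Z)$. At most $t$ units
from one sender complete by time $t$, so $Z\ge\frac12\sum_i(D^S_i)^2$. The same
holds for the receivers. It remains to bound $\sum_cV_c\tau_c$.

For $c<4$ we have $V_c\tau_c=O(V_0+V_0^2/n)$. This is $O(Z)$, because $V_0\le Z$
and $V_0^2/n\le\sum_i(D^S_i)^2$.

Applying Lemma~\ref{lem:sums}(a) to each path, with $t=C(P)$, gives
$\sum_cx_c\tau_c=O(Z)$. This accounts for the regular levels with $x_c\ge V_c/4$.

Every other regular level has $y_c\ge V_c/4$ and $u_c\ge V_c/2$. By
Lemma~\ref{lem:sums}(c), it satisfies $V_c\tau_c=O(h_cy_c^2/n+2^cu_c)$. A
geometric series for each path gives $\sum_c2^cu_c\le8Z$. Moreover,
\begin{align*}
 \sum_ch_cy_c^2
 &\le2\sum_{P,P'}f(P)f(P')\min\{h(P),h(P')\}\\
 &\le4\sum_Pf(P)\sum_{P':\,C(P')\le C(P)}f(P')h(P')
 \ \le\ 4nZ .
\end{align*}
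The first inequality is Lemma~\ref{lem:sums}(b). The second orders each pair of
paths by completion time, and the third is~\eqref{eq:volume}. So these levels also
contribute $O(Z)$.

An irregular level has $V_c\le V_{c-1}/8$ and $\tau_c\le2\tau_{c-1}$, so
$V_c\tau_c\le V_{c-1}\tau_{c-1}/4$. Altogether
$\sum_cV_c\tau_c\le\frac14\sum_cV_c\tau_c+O(Z)$, as required.
\end{proof}

\section{Identical Copies and the Worst Case}\label{sec:worst}

This section proves Theorem~\ref{thm:worst}. The missing part is a lower bound
that depends on $k$. Let $\mathcal D$ be the set of matrices $(B/\Delta)A$, where
$A$ is the adjacency matrix of a loopless digraph on $n$ nodes with all in-degrees
and out-degrees equal to $\Delta$.

\begin{lemma}\label{lem:count}
If $n$ exceeds an absolute constant and $\Delta\le n^{1/4}$, then some
$D\in\mathcal D$ has
$\opta(D^{(k)})=\Omega(\min\{\Delta/k,\ \psi(B)\log n\})$.
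\end{lemma}

\begin{proof}
A $d$-regular simple bipartite graph has at least $d!$ perfect
matchings~\cite{Hall}. Choose $\Delta$ disjoint perfect matchings that avoid the
diagonal, one after another. Each digraph arises in at most $(\Delta!)^n$ ways, so
\begin{equation}\label{eq:many}
 |\mathcal D|\ge\big((n-\Delta)!/\Delta^n\big)^{\Delta}\ge n^{(0.75-o(1))n\Delta}.
\end{equation}

Let $T=\lfloor\min\{\Delta/(20k),\ \psi(B)(\log n)/90\}\rfloor$. Completion times
are at least one, so we may assume that $T\ge1$. Then $k\le n$. Suppose that for
every $D\in\mathcal D$, the matrix $D^{(k)}$ has a schedule with average
completion time at most $T/4$.

Call a path \emph{short} if $C(P)\le T$ and $h(P)\le4T/B$. At most a quarter of
the $nkB$ units of data complete after time $T$. By~\eqref{eq:volume}, at most
another quarter complete by time $T$ with more than $4T/B$ hops. So in some copy
at least half of the data uses short paths. All demands are equal, so at least
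half of the $n\Delta$ arcs of this copy have their ends joined by a short path.

A node reaches at most $2^{9T/\psi(B)}\le n^{0.1}$ nodes by short paths. For $B<4$
this follows from the bound $2^T$, as $\psi(B)\le8/3$. For $B\ge4$ it follows
from~\eqref{eq:paths} with $x=1/(B+4)$, because
\[
 \frac{4T}{B}\log(B+4)+\frac{T\log e}{B+4}\le\frac{9T}{\psi(B)} .
\]

We can now describe $D$ as follows. Give the first $T$ matchings, in at most
$(nk)^{nkT}\le n^{0.1n\Delta}$ ways, and name the copy, in $k$ ways. For each node
and each of its $\Delta$ outgoing arcs, say whether there is a short path. Then
name the head of the arc, among at most $n^{0.1}$ candidates if there is one and
among $n$ otherwise. The number of descriptions is at most
\[
 n^{0.1n\Delta}\cdot k\cdot2^{n\Delta}\cdot n^{0.55n\Delta}=n^{(0.65+o(1))n\Delta},
\]
which contradicts~\eqref{eq:many}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
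Since $\opta\le\optm$, we bound $\optm$ from above and $\opta$ from below.

Applying Lemma~\ref{lem:shuffle} to each copy, with $q=B+4$, gives makespan
$O(B+\psi(B)\log n)$. Every rank is at most $\Delta$ and $V_c/n\le B$, so
$\Phi(D^{(k)})\le B+2\psi(B)\log(\Delta+1)$. The matrix $D^{(k)}$ has $nk$ nodes,
and rotating the copies has at most $n\Delta$ cycles on its nonzero entries.
Theorem~\ref{thm:main} thus gives makespan
$O(B+\psi(B)\log(\Delta+1)+\Delta/k)$.

For $D\in\mathcal D$, every rank equals $\Delta$ and $V_c/n=B$ for all $c\le L$.
Theorem~\ref{thm:main} gives
$\opta(D^{(k)})=\Omega(B+\psi(B)\log(\Delta+1))$. This suffices if $n$ is bounded
or $\Delta>n^{1/4}$, since then $\log n=O(\log(\Delta+1))$. Otherwise take the
matrix from Lemma~\ref{lem:count} and average the two lower bounds.
\end{proof}

The gain does come from the jobs being alike. Let $n$ be large,
$\Delta\le n^{1/4}$ and $k\le n$. Schedules with $T$ rounds on $nk$ nodes serve at
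most $n^{2nkT}2^{Tnk\Delta}$ of the $k$-tuples of matrices from $\mathcal D$.
By~\eqref{eq:many}, this is less than $|\mathcal D|^k$ when
$T\le\min\{\Delta,\log n\}/10$. So some $k$ unrelated jobs still need
$\Omega(\min\{\Delta,\log n\})$ rounds when they are scheduled together.

\section{Conclusion}

Under indirect integral routing, identical jobs can speed each other up although
they share neither data nor nodes. With enough copies, both objectives fall to
within constant factors of explicit formulas. A single job with a transitive
symmetry group already meets these formulas.

Three questions remain. We have not given an efficient construction of the
schedules for general symmetry groups. We do not know whether
Lemma~\ref{lem:cover} can be proved without the classification of finite simple
groups. Finally, we have made no attempt to optimize constants, and it would be
interesting to determine $\inf_k\optm(D^{(k)})$ more precisely.

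\end{document}
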